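\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\bm{1}_J}
\newcommand{\bD}{\bm{D}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bdel}{\bm{\delta}}
\newcommand{\hE}{\hat{E}}
\newcommand{\toP}{\xrightarrow{P}}

\begin{document}

\title{A short proof of asymptotic normality in small area estimation\\ of dependent extreme value indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
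The extreme value indices of many related areas can be modeled jointly through correlated Gaussian random effects. For this model, Momoki and Yoshida (2026) stated that the maximum likelihood estimator is asymptotically normal. This study gives a short proof of their limit law for the global maximizer of the likelihood. The likelihood is exactly a convolution of a Gaussian density with log-gamma densities, so that Jensen's inequality and relative entropy can replace the Laplace approximation and the expansion of the score. The hypotheses require care. As printed, they contradict one another, and the printed theorem is therefore vacuously true. Under a sampling scheme that makes them compatible, they do not imply the conclusion. We prove the limit law under amended conditions and with a corrected bias, and we give counterexamples that explain the amendments.
\end{abstract}

\section{Introduction}\label{S1}

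The right tail of a heavy-tailed distribution is summarized by its extreme value index (EVI), which is commonly estimated from the exceedances of a high threshold (Hill 1975). When data come from many areas with few exceedances each, it is natural to let the areas share information. Momoki and Yoshida (2026), hereafter MY, did so by treating the logarithms of the EVIs as a Gaussian vector with unknown mean $\mu$, unknown variance $\sigma^2$, and known correlation matrix $\bD$. Their Theorem 1 asserts the asymptotic normality of the maximum likelihood estimator of $(\mu,\sigma^2)$.

For generalized mixed effects models with independent random effects, results of this kind were obtained by Nie (2007) and Jiang et al.\ (2022). Gao et al.\ (2026) used a Laplace expansion to treat a root of the likelihood equations without restricting the relative growth of the number and the sizes of the clusters. Momoki and Yoshida (2025) studied EVI regression with independent random effects. The argument of MY, which is the only one we know for the correlated case, applies a Laplace approximation to an integral over all random effects. It relies on the 2025 paper for an expansion of the mode, for a lemma on the area-wise scores, and for the passage from the score to the estimator. Because the dimension of the integral diverges, the approximation error also needs a separate analysis (cf.\ Ogden 2018).

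This study does not approximate the integral. The logarithms of the Hill estimators follow an area-level model in the style of Fay and Herriot (1979), with log-gamma errors. At the maximum likelihood estimate, the likelihood equations give an exact formula for the relative entropy of the fitted conditional law of these errors. That formula shows that the errors have a negligible effect on the estimator. The limit law is then that of one normal and one chi-squared variable. The principle that a negligible loss of information preserves a Gaussian limit goes back to Le Cam and Yang (1988), and the entropy formula is an instance of the free energy identity behind the EM algorithm (Neal and Hinton 1998).

The article is arranged as follows. Section \ref{S2} describes the model and its likelihood. Section \ref{S3} first shows that the conditions of MY cannot hold together, which proves their theorem as printed but leaves it empty. It then states the same limit law under conditions that can hold. Section \ref{S4} shows that an amendment is unavoidable: once the conditions of MY are made compatible, their conclusion can fail in four different ways. Section \ref{S5} discusses the scope of the result. The Appendix contains the complete proof, which uses no result from the two papers of Momoki and Yoshida.

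\section{Mixed Effects Model for Threshold Exceedances}\label{S2}

\subsection{Model and sampling schemes}

Let $\mathcal{J}\coloneqq\{1,\ldots,J\}$ be the set of areas. The random effects are $\bV\sim N_J(\bm{0},\sigma^2\bD)$, where $\sigma^2>0$ and $\bD$ is a positive definite correlation matrix. Given $\bV$, the observations are independent, and those of area $j$ have the continuous distribution function
\[
F_j(y\mid V_j)=1-y^{-1/\gamma_j}\mathcal{L}_j(y;V_j),\qquad \gamma_j\coloneqq\exp(\mu+V_j),
\]
with $\mathcal{L}_j$ slowly varying in $y$. Among the $n_j$ observations of area $j$, let $Y_{1j},\ldots,Y_{k_jj}$ be those exceeding a threshold $\omega_j$, and put $k\coloneqq J^{-1}\sum_jk_j$.

Let $\mathcal{F}$ be the $\sigma$-field generated by $\bV$, the thresholds, and the counts $k_j$. We use only one property of the sampling scheme: given $\mathcal{F}$, the exceedances are independent, and $Y_{ij}$ follows $F_j(\cdot\mid V_j)$ conditioned on $(\omega_j,\infty)$. It holds in each of the following schemes.
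\begin{itemize}
\item[(S1)] Both $n_j$ and $\omega_j$ are nonrandom. This is the scheme of MY.
\item[(S2)] Both $n_j$ and $k_j$ are nonrandom, and $\omega_j$ is the $(k_j+1)$-th largest observation.
\item[(S3)] The threshold $\omega_j$ is nonrandom, and sampling stops at the $k_j$-th exceedance, where $k_j$ is nonrandom or a function of $V_j$.
\end{itemize}

\subsection{The likelihood as a convolution}

Let $X_j\coloneqq\log\{k_j^{-1}\sum_i\log(Y_{ij}/\omega_j)\}$ be the logarithm of the Hill estimator. MY give the exceedances their approximating Pareto densities and integrate out the random effects. Up to a factor free of the parameters, their likelihood at a candidate value $(m,t)$ of $(\mu,\sigma^2)$ is
\begin{equation}\label{lik}
L(m,t)=\int_{\mathbb{R}^J}\phi_J(\bw;m\one,t\bD)\exp\{-\Psi(\bw)\}\,d\bw,\qquad
\Psi(\bw)\coloneqq\sum_{j\in\mathcal{J}}k_j\left(w_j+e^{X_j-w_j}\right),
\end{equation}
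where $\phi_J$ is the normal density and $\one$ is the vector of ones. The logarithm of the average of $n$ independent standard exponential variables has the log-concave density $g_n(y)\propto\exp(ny-ne^y)$. Hence $\exp\{-\Psi(\bw)\}\propto\prod_jg_{k_j}(X_j-w_j)$, and
\begin{equation}\label{conv}
L(m,t)\propto\int_{\mathbb{R}^J}\phi_J(\bm{X}-\by;m\one,t\bD)\prod_{j\in\mathcal{J}}g_{k_j}(y_j)\,d\by .
\end{equation}
The estimator $(\hat\mu,\hat\sigma^2)$ is any maximizer of $L$ over $\mathbb{R}\times(0,\infty)$.

\section{Asymptotic Theory}\label{S3}

\subsection{Conditions}

All limits are taken as $J\to\infty$, with $\mu$ and $\sigma^2$ fixed. The tails are assumed to be in the class of Hall (1982):
\begin{equation}\label{hall}
\mathcal{L}_j(y;v)=a_j(v)+b_j(v)y^{-\beta_j(v)}+o\left(y^{-\beta_j(v)}\right),\qquad a_j(v)>0,\ \beta_j(v)>0.
\end{equation}
With $a_j$, $b_j$ and $\beta_j$ evaluated at $V_j$, define
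\[
\rho_j\coloneqq\omega_j^{-\beta_j},\qquad
\delta_j\coloneqq-\frac{b_j}{a_j}\,\frac{\gamma_j\beta_j}{1+\gamma_j\beta_j}\,\rho_j,\qquad
\varepsilon_j\coloneqq-a_j\omega_j^{-1/\gamma_j}\delta_j .
\]
We also put $q\coloneqq\one^\top\bD^{-1}\one$ and
\[
\bm{h}_J(\by)\coloneqq\left(q^{-1/2}\one^\top\bD^{-1}\by,\ \ 2J^{-1/2}\bV^\top\bD^{-1}\by\right)^\top,\qquad \by\in\mathbb{R}^J.
\]
MY work under (S1) with $\omega_j\to\infty$. They require the following, uniformly in $j$ and in the values of the random effects.
\begin{itemize}
\item[(A1)] Expansion (\ref{hall}) holds as $y\to\infty$, with $a_j$, $b_j$, $\beta_j$ continuous and bounded.
\item[(A2)] Given $V_j=v_j$, $k_j\toP\infty$.
\item[(A3)] Given $\bV=\bm{v}$, $k_j/k\toP\theta_j(\bm{v})\in(\tau_1,\tau_2)$ for constants $0<\tau_1<\tau_2<\infty$.
\item[(A4)] $k/J\toP0$.
\item[(A5)] $E[\bm{h}_J(\bm{\varepsilon})]$ converges to a constant vector $(h_\mu,h_{\sigma^2})^\top$.
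\end{itemize}
Their theorem states that (A1)--(A5) imply (\ref{clt}) below. Read literally, this implication follows from the next proposition.

\begin{proposition}\label{P1}
Under (S1) with $\omega_j\to\infty$, conditions (A1)--(A3) cannot hold together, even if no uniformity is required.
\end{proposition}

\begin{proof}
Given $\bV=\bm{v}$, the count $k_j$ is binomial with success probability $p_j(v_j)\coloneqq1-F_j(\omega_j\mid v_j)$. By (A2), its mean diverges, so $k_j/\{n_jp_j(v_j)\}\toP1$. By (A3), $n_1p_1(v_1)/\{n_2p_2(0)\}$ is then bounded away from $0$ and $\infty$ for both $v_1=0$ and $v_1=1$. Thus $p_1(1)/p_1(0)$ is bounded. However, (A1) gives $p_1(1)/p_1(0)\sim\{a_1(1)/a_1(0)\}\,\omega_1^{\exp(-\mu)-\exp(-\mu-1)}\to\infty$.
\end{proof}

A theorem with content therefore needs other hypotheses. Let $\lambda\in(0,1]$ be the smallest eigenvalue of $\bD$, and let $\kappa\coloneqq\lambda\min_jk_j$. We use the following conditions.
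\begin{itemize}
\item[(B1)] Expansion (\ref{hall}) holds as $y^{-\beta_j(v)}\to0$, uniformly in $j$ and $v$. The functions $1/a_j$ and $b_j$ are uniformly bounded.
\item[(B2)] $\kappa/\log(2+k)\toP\infty$.
\item[(B3)] Either (i) $\kappa/\sqrt{J}\toP\infty$, or (ii) $(k_1,\ldots,k_J)$ is independent of $\bV$.
\item[(B4)] $\max_j\rho_j\toP0$ and $\sum_j\rho_j^2=O_P(\lambda)$.
\item[(B5)] $\bm{h}_J(\bdel)$ converges in probability to a constant vector $(h_\mu,h_{\sigma^2})^\top$.
\end{itemize}
These conditions exclude no sequence of matrices $\bD$. For example, under (S1) and (B1), conditions (B2)--(B5) hold if first the thresholds and then the sample sizes are taken large enough.

\subsection{Asymptotic properties}

\begin{theorem}\label{T1}
Suppose that (B1)--(B4) hold. Then $L$ attains its maximum with probability tending to one, and
\begin{equation}\label{exp}
\begin{bmatrix}\sqrt{q}\,(\hat\mu-\mu)\\ \sqrt{J}\,(\hat\sigma^2-\sigma^2)\end{bmatrix}
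=\begin{bmatrix}q^{-1/2}\one^\top\bD^{-1}\bV\\ J^{-1/2}(\bV^\top\bD^{-1}\bV-J\sigma^2)\end{bmatrix}+\bm{h}_J(\bdel)+o_P(1).
\end{equation}
If (B5) also holds, then
\begin{equation}\label{clt}
\begin{bmatrix}\sqrt{\one^\top\bD^{-1}\one}\,(\hat\mu-\mu)\\ \sqrt{J}\,(\hat\sigma^2-\sigma^2)\end{bmatrix}
-\begin{bmatrix}h_\mu\\ h_{\sigma^2}\end{bmatrix}
\xrightarrow{D}N\left(\begin{bmatrix}0\\0\end{bmatrix},\begin{bmatrix}\sigma^2&0\\0&2\sigma^4\end{bmatrix}\right).
\end{equation}
\end{theorem}

We compare Theorem \ref{T1} with the statement of MY in three remarks.
\begin{itemize}
\item[(R1)] Neither (A3) nor (A4) is needed, and $q$ need not diverge. If $\lambda$ is bounded away from zero and $\min_jk_j\ge\tau_1k$, as in (A3), then (B2) says only that $k\toP\infty$. Under (B3)(ii), this divergence may be arbitrarily slow. The argument of MY does not reach that range. It replaces $\mu+V_j$ by $X_j$, whose bias is about $-1/(2k_j)$ even for exact Pareto data, so for $\bD=\bm{I}_J$ it needs $k/\sqrt{J}\to\infty$.

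\item[(R2)] The leading relative bias of the Hill estimator is $\delta_j$. The quantity $\varepsilon_j$ in (A5) has the opposite sign and carries an extra factor $a_j\omega_j^{-1/\gamma_j}$, which approximates the exceedance probability. For $\bD=\bm{I}_J$, (B4) allows biases of order $J^{-1/2}$, the order that produces nonzero limits in (B5).

\item[(R3)] Suppose that the thresholds are nonrandom, $\sup_{j,v}\omega_j^{-\beta_j(v)}\to0$, and the eigenvalues of $\bD$ stay in a compact subset of $(0,\infty)$. Then (B5) follows from convergence of $E[\bm{h}_J(\bdel)]$, which is the form used in (A5). To see this, let $U_j$ be $(\bD^{-1}\bV)_j$ plus an independent standard normal variable. The joint covariance matrix of the Gaussian pairs $(V_j,U_j)$ is at most a constant $p$ times its block diagonal part. In this situation, Theorem 1(i) of Chen et al.\ (2015) states that $E\prod_jf_j\le\prod_j(Ef_j^p)^{1/p}$ for nonnegative $f_j=f_j(V_j,U_j)$. Taking $f_j=\exp(t\psi_j)$ and $t\to0$ gives $\Var\sum_j\psi_j\le p\sum_j\Var\,\psi_j$ for bounded $\psi_j$, and hence for square integrable $\psi_j$. Consequently, $\Var(\one^\top\bD^{-1}\bdel)=o(q)$ and $\Var(\bV^\top\bD^{-1}\bdel)\le\Var\sum_jU_j\delta_j=o(J)$.
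\end{itemize}

\section{Need for the Amended Conditions}\label{S4}

Under (S3), conditions (A1)--(A5) are compatible, so one can ask whether they imply (\ref{clt}) there. They do not. Every example below uses (S3) with $\omega_j=\sqrt{J/\lambda}$ and satisfies (A1)--(A5) with $h_\mu=h_{\sigma^2}=0$. Unless stated otherwise, $k_j=k$ is nonrandom, $k\to\infty$, and $k=o(J)$. In the first two examples, $\mathcal{L}_j=1$ on $[1,\infty)$ and $\beta_j=1$. Then $X_j=\mu+V_j+\xi_j$, where the $\xi_j$ are conditionally independent with densities $g_{k_j}$. The examples are not used in the proof of Theorem \ref{T1}.

\begin{example}[Strong correlation; condition (B2)]
Let $\bD=(1-\lambda)\one\one^\top+\lambda\bm{I}_J$ with $k\lambda\to0$. Write $V_j=\sigma\sqrt{1-\lambda}\,U_0+\sigma\sqrt{\lambda}\,U_j$ with independent standard normal $U_0,\ldots,U_J$, and replace $\sigma$ by $\sigma+t/\sqrt{J}$ for a fixed $t>0$. The relative entropy between the two laws of the common term is $o(1)$, and that between $g_k$ and its shift by $h$ is $k(e^{-h}-1+h)$. Conditioning on the common term and on $U_1,\ldots,U_J$ therefore bounds the relative entropy between the two laws of $\bm{X}$ by
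\[
Jk\left[\exp\{t^2\lambda/(2J)\}-1\right]+o(1)\to0.
\]
Thus $p_J(\sigma)\coloneqq P_\sigma\{|\hat\sigma-\sigma|<t/(2\sqrt{J})\}$ satisfies $p_J(\sigma)+p_J(\sigma+t/\sqrt{J})\le1+o(1)$, and $\limsup_J\int_1^2p_J(\sigma)\,d\sigma\le1/2$. If (\ref{clt}) held for every $\sigma\in[1,2]$, this integral would tend to a limit near $1$ for large $t$.
\end{example}

\begin{example}[Informative counts; condition (B3)]
Let $\bD=\bm{I}_J$ and $\sigma=1/2$. Let $k_j=n$ if $V_j<0$ and $k_j=2n$ otherwise, where $n\to\infty$ and $n=O(\sqrt{J})$. Step 1 of the Appendix, which does not use (B3), gives $\hat\sigma^2\toP\sigma^2$. Let $\hE_j$ be expectation under the density proportional to $g_{k_j}(y)\exp\{-(X_j-\hat\mu-y)^2/(2\hat\sigma^2)\}$. The likelihood equation for $\hat\mu$ is $\sum_jS_j=0$, where integration by parts gives
\[
S_j\coloneqq\hat\sigma^{-2}(X_j-\hat\mu-\hE_jy)=k_j\hE_j(e^y-1)\ge k_j\hE_jy .
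\]
Hence $S_j\ge(X_j-\hat\mu)/(\hat\sigma^2+k_j^{-1})$. It follows that $\hat\mu$ is at least the weighted mean of the $X_j$ with weights $\hat\sigma^2/(\hat\sigma^2+k_j^{-1})=1-(\hat\sigma^2k_j)^{-1}+O_P(n^{-2})$. Since $E[V_j/(\sigma^2k_j)]=-1/(n\sqrt{2\pi})$ and $E\xi_j=-3/(8n)+O(n^{-2})$, we obtain
\[
\hat\mu-\mu\ge\frac1J\sum_{j\in\mathcal{J}}V_j+\frac1n\left\{\frac{1}{\sqrt{2\pi}}-\frac38+o_P(1)\right\}.
\]
The constant in braces is positive, so (\ref{clt}) fails. The order $\sqrt{J}$ in (B3)(i) is therefore sharp.
\end{example}

\begin{example}[The bias; conditions (B4) and (B5)]
Let $\bD=\bm{I}_J$ and $\mathcal{L}_j(y;v)=(1+y^{-1})/2$ for $y\ge1$. Dominated convergence gives $E\varepsilon_j^2=o(1/J)$, so the limits in (A5) are zero. Yet the first component of $\bm{h}_J(\bdel)$ is
\begin{equation}\label{bias}
-\frac1J\sum_{j\in\mathcal{J}}\frac{\gamma_j}{1+\gamma_j},
\end{equation}
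which has a negative limit. By (\ref{exp}), the centering given by (A5) is incorrect. The same tails also satisfy (B1) with $b_j=0$ and $\beta_j=1/2$, and then (B5) holds with zero limits. Hence (B4) cannot be omitted.
\end{example}

\begin{example}[A common factor; condition (B5)]
Keep the tails of the preceding example. Let $\mu>0$, let $J$ be even, and let $V_j=\sigma\{(-1)^jU_0+U_j\}/\sqrt2$. Then $\lambda=1/2$ and $\bD^{-1}\one=2\cdot\one$. By (\ref{exp}), $\sqrt{q}(\hat\mu-\mu)$ is the sum of $\sigma J^{-1/2}\sum_{j\ge1}U_j$, the term (\ref{bias}), and $o_P(1)$. Now (\ref{bias}) converges to a continuous function of $U_0$ that is less than $-1/2$ at zero and tends to $-1/2$ at infinity. The limit law therefore has variance greater than $\sigma^2$, and (\ref{clt}) fails for every constant $h_\mu$. For general $\bD$, convergence of the expected bias is not enough.
\end{example}

\section{Discussion}\label{S5}

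Expansion (\ref{exp}) explains the limit law of MY. Apart from the threshold bias, the estimator behaves as if the random effects had been observed. This requires the sampling errors of the Hill estimators to be small compared with the variation of the random effects, which is what $\kappa$ measures. Strong correlation works against this requirement, so confidence intervals based on (\ref{clt}) should be used cautiously when $\bD$ is nearly singular.

The examples show that none of (B2)--(B5) can simply be deleted. They do not show that these conditions are necessary for every individual sequence of matrices. We also leave open how far the logarithm in (B2), which is used only to exclude maximizers with variance near zero, can be weakened.

\section*{Appendix}

This appendix proves Theorem \ref{T1}. We write $|\cdot|$ for the Euclidean norm and $\KL(\nu\|\pi)\coloneqq E_\nu\log(d\nu/d\pi)\ge0$ for relative entropy. Inequalities involving the data are asserted with probability tending to one. We use three standard facts.
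\begin{itemize}
\item[(F1)] By Jensen's inequality, $E_\nu f\le\KL(\nu\|\pi)+\log E_\pi\exp(f)$.
\item[(F2)] Marginals of log-concave densities are log-concave (Pr\'ekopa 1973). If the density of $\pi$ is $\exp(-|\by|^2/2)$ times a log-concave function and $f$ is $1$-Lipschitz, then $E_\pi\exp\{t(f-E_\pi f)\}\le\exp(t^2/2)$ for all real $t$ (Ledoux 2001, Section 5.1). Averaging over $t\sim N(0,1/2)$ gives $E_\pi\exp\{(f-E_\pi f)^2/4\}\le\sqrt2$.
\item[(F3)] A centered Gaussian vector $\bm{U}$ satisfies $P(\max_j|U_j|\le M)\ge\prod_jP(|U_j|\le M)$ (\v{S}id\'ak 1967).
\end{itemize}

\subsection*{Reduction to a standard Gaussian vector with small noise}

The following lemma is a uniform version of the classical exponential representation of the Hill estimator.

\begin{lemma}\label{L1}
We have $\bm{X}=\mu\one+\bV+\bm{\xi}+\bm{\Delta}$, where, given $\mathcal{F}$, the $\xi_j$ are independent with densities $g_{k_j}$, and where $|\bm{\Delta}-\bdel|^2=o_P(\lambda)$ and $|\bm{\Delta}|^2=O_P(\lambda)$.
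\end{lemma}

\begin{proof}
Condition on $\mathcal{F}$ and omit the argument $V_j$. Put $r_{ij}\coloneqq\log\{\mathcal{L}_j(Y_{ij})/\mathcal{L}_j(\omega_j)\}$. The variables
\[
T_{ij}\coloneqq-\log\frac{1-F_j(Y_{ij})}{1-F_j(\omega_j)}=\gamma_j^{-1}\log\frac{Y_{ij}}{\omega_j}-r_{ij}
\]
are independent and standard exponential. With bars denoting averages over $i$, the decomposition holds for $\xi_j\coloneqq\log\bar T_j$ and $\Delta_j\coloneqq\log(1+t_j)$, where $t_j\coloneqq\bar r_j/\bar T_j$.

By (B1), uniformly in $i$, $j$ and $0<t<1$,
\[
r_{ij}=\frac{b_j}{a_j}\rho_j\left\{(Y_{ij}/\omega_j)^{-\beta_j}-1\right\}+o(\rho_j),\qquad
P\left\{(Y_{ij}/\omega_j)^{-\beta_j}<t\right\}=t^{1/(\gamma_j\beta_j)}+O(\rho_j).
\]
Thus $|r_{ij}|=O(\rho_j)$, and integration over $t$ gives $Er_{ij}=\delta_j+o(\rho_j)$. The gamma variable $\bar T_j$ has $E\bar T_j^{-4}=O(1)$ and $E(\bar T_j^{-1}-1)^2=O(1/k_j)$. Since $t_j-\delta_j=\bar r_j(\bar T_j^{-1}-1)+(\bar r_j-\delta_j)$, it follows that $E\{(t_j-\delta_j)^2+t_j^4\}=o(\rho_j^2)$ uniformly. By (B4), $\sum_j\{(t_j-\delta_j)^2+t_j^4\}=o_P(\lambda)$. In particular, $\max_j|t_j|\le1/2$, so $|\Delta_j-t_j|\le t_j^2$. Both bounds follow, because $|\delta_j|=O(\rho_j)$.
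\end{proof}

Let $\bm{c}\coloneqq E[\bm{\xi}\mid\mathcal{F}]$. Multiply $\bm{X}-\mu\one-\bm{c}=\bV+(\bm{\xi}-\bm{c})+\bm{\Delta}$ by $\sigma^{-1}\bD^{-1/2}$, and write the result term by term as
\[
\bx=\bZ+\bet_0+\bd,\qquad \bZ\sim N_J(\bm{0},\bm{I}_J),\qquad |\bd|=O_P(1).
\]
The conditional law $G$ of $\bet_0$ given $\mathcal{F}$ is centered and log-concave, and it depends only on the counts. Let $\be\coloneqq q^{-1/2}\bD^{-1/2}\one$, a unit vector, and let $\Pi\coloneqq\bm{I}_J-\be\be^\top$. By (\ref{conv}), $\log L(\mu+\sigma\alpha/\sqrt{q},\,\sigma^2s)$ equals, up to an additive constant,
\[
\ell(\alpha,s)\coloneqq-\frac J2\log s+\log E_G\exp\left(-\frac{|\bx-\alpha\be-\bet|^2}{2s}\right).
\]
Here $\bet$ is the variable of integration and the data are held fixed. We shall show that the maximizer $(\hat\alpha,\hat s)$ satisfies
\begin{equation}\label{goal}
\hat\alpha=\be^\top(\bZ+\bd)+o_P(1),\qquad J\hat s=|\Pi(\bZ+\bd)|^2+o_P(\sqrt J).
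\end{equation}
This suffices. Indeed, $|\Pi(\bZ+\bd)|^2=|\bZ|^2+2\bZ^\top\bd+O_P(1)$, and $|\bd-\sigma^{-1}\bD^{-1/2}\bdel|=o_P(1)$ by Lemma \ref{L1}, so (\ref{goal}) gives (\ref{exp}). Then (\ref{clt}) follows because $\be^\top\bZ\sim N(0,1)$ and $|\Pi\bZ|^2\sim\chi^2_{J-1}$ are independent.

One estimate for $G$ is needed. The cumulant generating function of $g_n$ is $\log\{\Gamma(n+t)/\Gamma(n)\}-t\log n$. Its second derivative is $\sum_{i\ge0}(n+t+i)^{-2}\le4/n$ for $|t|\le n/2$ and $n\ge2$. Put $\|\by\|\coloneqq\sqrt\lambda\max_j|(\bD^{-1/2}\by)_j|$, so that $\|\by\|\le|\by|$. By independence and $\lambda\le1$, there is a constant $C$, depending only on $\sigma$, such that
\begin{equation}\label{mgf}
E_G\bet\bet^\top\le\frac C\kappa\bm{I}_J,\qquad
\log E_G\exp(\by^\top\bet)\le\frac{C|\by|^2}{\kappa}\quad\text{if }\|\by\|\le\frac\kappa C.
\end{equation}
In particular, $|\bet_0|^2=O_P(J/\kappa)$, $\be^\top\bet_0=o_P(1)$, and $\bZ^\top\Pi\bet_0=o_P(\sqrt J)$.

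\subsection*{Step 1: a maximizer exists and $\hat s\toP1$}

By (B2), we can choose nonrandom $M\to\infty$ so slowly that $\epsilon\coloneqq2CM/\kappa$ satisfies $\epsilon\log(2+k)\toP0$. Let $\by$ be the point nearest to $\Pi\bZ$ in $\mathcal{C}\coloneqq\{\bm{v}\perp\be:\|\bm{v}\|\le M\}$. Fact (F3) gives $P(\Pi\bZ\in\mathcal{C})\ge\exp\{-o(J)\}$. Fact (F2), applied to the distance from $\mathcal{C}$, gives
\[
P(\Pi\bZ\in\mathcal{C})\exp\{(E|\Pi\bZ-\by|)^2/4\}\le\sqrt2 .
\]
Hence $|\bx-\by|=o_P(\sqrt J)$, and $2\by^\top\bx-|\by|^2=J\{1+o_P(1)\}$. This combination of (F2) and (F3) is borrowed from discrepancy theory (e.g., Rothvoss 2017).

Apply $-|\bw|^2/(2s)\le s|\bm{v}|^2/2-\bm{v}^\top\bw$ with $\bw=\bx-\alpha\be-\bet$ and $\bm{v}=\by/(s+\epsilon)$. Since $\bm{v}\perp\be$, $\|\bm{v}\|\le\kappa/C$ and $C/\kappa\le\epsilon/2$, estimate (\ref{mgf}) yields, for all $(\alpha,s)$,
\begin{equation}\label{upper}
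\ell(\alpha,s)\le-\frac J2\log s-\frac{2\by^\top\bx-|\by|^2}{2(s+\epsilon)}.
\end{equation}
To handle very small $s$, let $\bm{U}\sim N_J(\tau\one/2,\tau\bD)$. Because $E\exp(-U_j)=1$, we have $E_{\bm{U}}\Psi(\bw+\bm{U})=\Psi(\bw)+Jk\tau/2$. Jensen's inequality in (\ref{lik}) gives $L(m+\tau/2,t+\tau)\ge\exp(-Jk\tau/2)L(m,t)$. Take $\tau=\sigma^2/k^2$ and apply (\ref{upper}) at $s'\coloneqq s+k^{-2}$. We obtain
\[
-\frac2J\sup_\alpha\ell(\alpha,s)\ge\log s'+\frac{1+o_P(1)}{s'+\epsilon}-\frac{\sigma^2}{k},
\]
where the $o_P(1)$ term does not depend on $s$.

For $s'\le\epsilon$, the right-hand side is at least $(3\epsilon)^{-1}-2\log k-1\toP\infty$. For $s'\ge\epsilon$, it is at least $\log s'+(3s')^{-1}-1$, which is large near $0$ and $\infty$. On compact subsets of $(0,\infty)$, it converges uniformly to $\log s+1/s$, which exceeds $1$ unless $s=1$. On the other hand, Jensen's inequality gives
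\[
-\frac2J\ell(\be^\top\bx,1)\le\frac{|\Pi\bx|^2+E_G|\bet|^2}{J}=1+o_P(1).
\]
Thus the maximization can be restricted to any fixed neighborhood of $s=1$. Finally, $\ell$ is continuous and tends to $-\infty$ as $|\alpha|\to\infty$, uniformly in $s\in[1/2,2]$. A maximizer therefore exists, and $\hat s\toP1$.

\subsection*{Step 2: the entropy formula}

Let $\hat\nu$ be the probability measure with $d\hat\nu/dG\propto\exp\{-|\bx-\hat\alpha\be-\bet|^2/(2\hat s)\}$. Write $\hE$ for expectation under $\hat\nu$, and $\hat v$ for the variance of $\be^\top\bet$ under $\hat\nu$. The likelihood equations are
\begin{equation}\label{eqs}
\hat\alpha=\be^\top(\bx-\hE\bet),\qquad
J\hat s=\hE|\bx-\hat\alpha\be-\bet|^2=\hE|\Pi(\bx-\bet)|^2+\hat v .
\end{equation}
Substituting the second equation into the definition of relative entropy gives
\begin{equation}\label{ent}
\KL(\hat\nu\|G)=-\frac J2(1+\log\hat s)-\ell(\hat\alpha,\hat s).
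\end{equation}
Because $(\hat\alpha,\hat s)$ is a maximizer, a lower bound for $\ell$ at any one point bounds this entropy from above.

\subsection*{Step 3: proof of (\ref{goal}) under (B3)(i)}

Define $s_0$ by $Js_0=|\Pi\bx|^2+E_G|\bet|^2$. Jensen's inequality gives $\ell(\be^\top\bx,s_0)\ge-J(1+\log s_0)/2$. By (\ref{ent}), $\hat s\ge1/2$, and (\ref{eqs}),
\[
0\le\KL(\hat\nu\|G)\le\frac J2\log\frac{s_0}{\hat s}\le J(s_0-\hat s)\le\frac{CJ}{\kappa}+2|\bx|\,|\hE\bet| .
\]
Apply (F1) and (\ref{mgf}) to a vector of length $3|\bx|$ in the direction of $\hE\bet$. This is allowed because $|\bx|=o_P(\kappa)$, and it gives
\[
3|\bx|\,|\hE\bet|\le\KL(\hat\nu\|G)+9C|\bx|^2/\kappa .
\]
Together, the two displays imply $|\bx|\,|\hE\bet|=O_P(J/\kappa)=o_P(\sqrt J)$. Hence $\hat\alpha=\be^\top\bx+o_P(1)$ and $J\hat s=|\Pi\bx|^2+o_P(\sqrt J)$. The bounds on $\bet_0$ following (\ref{mgf}) now give (\ref{goal}).

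\subsection*{Step 4: proof of (\ref{goal}) under (B3)(ii)}

Condition on the counts, so that $\bZ$ and $\bet_0$ are independent. We compare $\hat\nu$ with the true conditional law $\pi$ of $\bet_0$ given $\bw\coloneqq\Pi(\bZ+\bet_0)$. The projection removes the mean parameter, as in restricted maximum likelihood (Patterson and Thompson 1971). With $\bz=\bz(\bet)\coloneqq\bw-\Pi\bet$ and a normalizing constant $c_0$, we have
\[
\frac{d\pi}{dG}=c_0^{-1}\exp(-|\bz|^2/2),\qquad \Pi(\bx-\bet)=\bz+\Pi\bd,\qquad \bz(\bet_0)=\Pi\bZ .
\]
For any nonnegative function $f$, the definition of $\pi$ gives
\begin{equation}\label{tower}
E\left[E_\pi f(\bw,\bet)\right]=Ef(\bw,\bet_0).
\end{equation}
Put $K\coloneqq\KL(\hat\nu\|\pi)$ and $u\coloneqq\sqrt J(\hat s-1)$. By Step 1, $u=o_P(\sqrt J)$.

\medskip
\noindent\textit{Bounding $K$ in terms of $u$.}
Jensen's inequality under $\pi$ and equation (\ref{eqs}) give, respectively,
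\begin{align*}
\ell(\be^\top\bx,1)&\ge\log c_0-\tfrac12E_\pi(\be^\top\bet)^2-\bd^\top E_\pi\bz-\tfrac12|\Pi\bd|^2,\\
\hE|\bz|^2&=J\hat s-\hat v-2\bd^\top\hE\bz-|\Pi\bd|^2 .
\end{align*}
Insert these and (\ref{ent}) into $K=\KL(\hat\nu\|G)+\hE|\bz|^2/2+\log c_0$. The result is
\[
2K+\hat v\le J(\hat s-1-\log\hat s)+E_\pi(\be^\top\bet)^2+2\bd^\top(E_\pi\bz-\hE\bz).
\]
The first term is at most $u^2$ because $\hat s\ge1/2$. The second is $o_P(1)$ by (\ref{tower}) and (\ref{mgf}). For the third, note that (F2) applies to the law of $\Pi\bet$ under $\pi$. With (F1), it shows that every $1$-Lipschitz function $f$ of $\Pi\bet$ satisfies
\begin{equation}\label{lip}
\hE(f-E_\pi f)^2\le4K+2 .
\end{equation}
Taking $f$ linear bounds the third term by $2|\bd|\sqrt{4K+2}\le K+1/2+4|\bd|^2$. Therefore
\begin{equation}\label{Kbound}
K+\hat v\le u^2+O_P(1).
\end{equation}

\medskip
\noindent\textit{Bounding $u$.}
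Define
\[
r\coloneqq E_\pi|\Pi\bet|,\qquad H\coloneqq|\Pi\bet|-r,\qquad N\coloneqq\frac{\bz^\top\Pi\bet}{|\Pi\bet|},\qquad R\coloneqq|H|+|N| .
\]
By (\ref{tower}) and (\ref{mgf}), $r=o_P(\sqrt J)$. Expanding $|\bw|^2=|\bz|^2+2N(r+H)+(r+H)^2$ gives
\begin{equation}\label{square}
\left||\bz|^2-(|\bw|^2-r^2)\right|\le2rR+R^2 .
\end{equation}
The variable $N(\bet_0)$ is exactly standard normal, because $\bZ$ is independent of $\bet_0$. Hence $E_\pi\exp(N^2/4)=O_P(1)$ by (\ref{tower}), and $\hE N^2\le4K+O_P(1)$ by (F1). Together with (\ref{lip}) and (\ref{Kbound}), this gives $\hE R^2=O_P(1+u^2)$. Moreover, $R(\bet_0)=O_P(1)$, since $E\exp\{H(\bet_0)^2/4\}\le\sqrt2$ by (\ref{tower}) and (F2).

Now compare the $\hat\nu$-average of (\ref{square}) with its value at $\bet_0$. Since $r+|u|=o_P(\sqrt J)$, we get
\[
\hE|\bz|^2=|\Pi\bZ|^2+(1+|u|)\,o_P(\sqrt J).
\]
Also, $|\hE\bz-\Pi\bZ|\le2r+\hE R+R(\bet_0)=o_P(\sqrt J)$, and $\hat v=(1+|u|)\,o_P(\sqrt J)$ by (\ref{Kbound}). Thus (\ref{eqs}) becomes
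\[
J\hat s=|\Pi(\bZ+\bd)|^2+(1+|u|)\,o_P(\sqrt J).
\]
The left-hand side is $J+\sqrt J\,u$, and $|\Pi(\bZ+\bd)|^2=J+O_P(\sqrt J)$. Hence $u=O_P(1)$. This proves the second half of (\ref{goal}), and (\ref{Kbound}) gives $K=O_P(1)$.

Finally, $E_\pi\exp(\sqrt\kappa\,|\be^\top\bet|)=O_P(1)$ by (\ref{tower}) and (\ref{mgf}). Fact (F1) then gives $\hE|\be^\top\bet|=O_P(\kappa^{-1/2})$. With (\ref{eqs}) and $\be^\top\bet_0=o_P(1)$, this proves the first half of (\ref{goal}) and completes the proof of Theorem \ref{T1}. \qed

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \textit{Advances in Mathematics}, 280, 643--689.
\item Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James--Stein procedures to census data. \textit{Journal of the American Statistical Association}, 74, 269--277.
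\item Gao, Z., Mo, H. and Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.
\item Hall, P. (1982). On some simple estimates of an exponent of regular variation. \textit{Journal of the Royal Statistical Society, Series B}, 44, 37--42.
\item Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \textit{Annals of Statistics}, 3, 1163--1174.
\item Jiang, J., Wand, M. P. and Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. \textit{Journal of the Royal Statistical Society, Series B}, 84, 55--82.
\item Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \textit{Annals of Statistics}, 16, 483--520.
\item Ledoux, M. (2001). \textit{The Concentration of Measure Phenomenon}. American Mathematical Society.
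\item Momoki, K. and Yoshida, T. (2025). Mixed effects models for extreme value index regression. arXiv:2305.05106.
\item Momoki, K. and Yoshida, T. (2026). Small area estimation of dependent extreme value indices. arXiv:2601.03647.
\item Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In \textit{Learning in Graphical Models}, 355--368. Kluwer.
\item Nie, L. (2007). Convergence rate of MLE in generalized linear and nonlinear mixed-effects models: theory and applications. \textit{Journal of Statistical Planning and Inference}, 137, 1787--1804.
\item Ogden, H. (2018). On the error in Laplace approximations of high-dimensional integrals. arXiv:1808.06341.
\item Patterson, H. D. and Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. \textit{Biometrika}, 58, 545--554.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \textit{Acta Scientiarum Mathematicarum (Szeged)}, 34, 335--343.
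\item Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. \textit{SIAM Journal on Computing}, 46, 224--234.
\item \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \textit{Journal of the American Statistical Association}, 62, 626--633.
\end{list}

\end{document}
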